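\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\lp}{\preccurlyeq}
\newcommand{\gp}{\succcurlyeq}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\C}{\mathcal C}
\newcommand{\PP}{\mathcal P}
\newcommand{\Ret}{\mathfrak R}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{center}
\large\bf On the iteration complexity of minimizing the Gross--Pitaevskii energy:\\
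a speed limit for vortices, sharp exponents and a transport retraction
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize
\noindent\textbf{Abstract.}
In this article, we determine how the number of iterations of preconditioned Riemannian gradient methods (P-RG) grows with the coupling constant $\eta$ of a rotating Bose--Einstein condensate. We consider the two-dimensional harmonic trap, with rotation up to a power of $\log\eta$ times the first critical velocity. All counts are given up to powers of $\log\eta$. We first prove a speed limit. Vorticity and angular momentum stay frozen for $\eta$ steps of a Sobolev gradient method. They stay frozen for $\eta^{2/3}$ steps of a descent method with arbitrary search directions, Newton directions included, under mild conditions on the steps. They stay frozen for $\eta^{1/2}$ steps of any line-search method that does not jump over high energy barriers. We then show that these are the exact worst-case counts for reaching an approximately stationary state. The count $\eta^{2/3}$ is attained by the shifted Hessian preconditioner with a shift of order $\eta^{1/6}$. Finally, we show that the obstruction comes from the retraction. A first-order method which moves the wave function by unitary transport needs only polylogarithmically many steps. For the one-vortex ground state and a displaced initial vortex, it reduces the energy error by any fixed factor in a number of steps independent of $\eta$. No Morse--Bott assumption is used.\par}

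\section{Introduction}

The ground states of a planar Bose--Einstein condensate in a rotating harmonic trap minimize the Gross--Pitaevskii energy
\begin{equation}\label{GP}
\widetilde E(\psi)=\frac12\int_{\R^2}\Big(\frac12|\nabla\psi|^2+\frac12|X|^2|\psi|^2-\widetilde\Omega\,\overline\psi\mathcal L_z\psi+\frac\eta2|\psi|^4\Big)\,dX,\qquad \|\psi\|_{L^2}=1 .
\end{equation}
Here $\mathcal L_z=-i(X_1\partial_2-X_2\partial_1)$, $\widetilde\Omega$ is the rotation frequency, and $\eta$ is proportional to the number of atoms. In experiments $\eta$ is large. Above a critical frequency the minimizers then contain vortices, whose cores are much smaller than the condensate.

The standard minimization algorithms update the wave function by
\begin{equation}\label{update}
\phi^{n+1}=\Ret_{\phi^n}(s_n):=\frac{\phi^n+s_n}{\|\phi^n+s_n\|_{L^2}},\qquad \re\int s_n\overline{\phi^n}=0 .
\end{equation}
This form covers Sobolev gradient methods \cite{DK,HP,HY}, conjugate gradient methods \cite{ALT,DP} and Newton-type methods \cite{WWB}. Feng and Tang \cite{FT} analyzed gradient steps for a general preconditioner. Under a Morse--Bott condition they expressed the local rate through a condition number, and they singled out the Hessian shifted by a parameter $\sigma_0$ as a quasi-optimal preconditioner. Feng, Henning and Tang \cite{FHT} obtained the optimal local rate for general preconditioners, and proved that the Morse--Bott condition characterizes linear convergence.

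The dependence on $\eta$ has been studied through the Hessian at a minimizer. For the Ginzburg--Landau energy, Henning \cite{He} proved that the inverse coercivity constant grows at least like the inverse square of the core radius. Without rotation, Zheng and Zhang \cite{ZZ} found a metric whose condition number is bounded uniformly in $\eta$ for the one-dimensional harmonic trap.

These results describe the last phase of a computation. With vortices, most iterations may be spent before it. In the experiment of \cite[Section 5]{FT}, the Hessian preconditioner converges within $10^2$ steps from a point close to the ground state, but the full computation of that state takes more than $17{,}000$ steps. It is natural to ask whether a sufficiently good preconditioner can make the \emph{total} number of iterations independent of $\eta$.

\textbf{Contribution.} We show that it cannot, we find the best possible counts, and we construct a method that avoids the obstruction. Up to powers of $\log\eta$, the worst-case numbers of iterations needed to reach an approximately stationary state are as follows. The classes and the stopping criterion are defined in Section~\ref{Sec3}.
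\begin{center}
\begin{tabular}{l|c|c}
methods & necessary & sufficient\\\hline
\eqref{update} with an $H^1$-coercive preconditioner & $\eta$ & $\eta$\\
\eqref{update} with arbitrary directions and regular descent steps & $\eta^{2/3}$ & $\eta^{2/3}$\\
\eqref{update} without jumps over high energy barriers & $\eta^{1/2}$ & $\eta^{1/2}$\\
gradient descent with the transport retraction & & $1$
\end{tabular}
\end{center}
The lower bounds already hold for halving the energy error of a displaced vortex. They hold even if the method knows the ground state in advance. To the best of our knowledge, these are the first lower bounds for this problem that apply to arbitrary search directions, and the first upper bound in the presence of vortices that is polylogarithmic in $\eta$.

The second line has a simple heuristic explanation. Let $\e\sim\eta^{-1/2}$ be the core radius in units of the condensate radius. Moving a core by $\delta\e$ along a straight line in function space deforms it, at an energy cost of order $\delta^4$. The motion gains only $\delta\e$. Hence $\delta\lesssim\e^{1/3}$, and a vortex travels at most $\e^{4/3}$ per step.

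Several ingredients come from other work. We use modified Jacobians \cite{JS,ABO}, space-time Jacobians \cite{SS} and inner variations \cite{BBH} from Ginzburg--Landau theory, and the energy expansion of Ignat and Millot \cite{IM}. Jarre \cite{Ja} bounded from below the number of segments of a piecewise linear descent path for a Rosenbrock-type function. The exponents $2$ and $4/3$ also occur in the oracle complexity of first- and third-order methods \cite{Bi,CDHS}. Our second-order method combines Newton and negative curvature steps, as in \cite{RW}. Descent along smooth flows is a standard tool in image registration \cite{Tr}. Vortex tracking \cite{CKMS} avoids the small scale by solving a reduced model, whereas our method works with the full energy and never locates a vortex.

Section~\ref{Sec2} fixes the scaling and collects basic estimates. Section~\ref{Sec3} introduces the classes of methods, the transport retraction and three algorithms. Section~\ref{Sec4} states and proves the main results. Section~\ref{Sec5} discusses their scope.

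\section{Preliminaries}\label{Sec2}

\subsection{Problem settings and notations}

Put $\e=(2\eta)^{-1/2}$, $\Omega=\widetilde\Omega/\e$, $x=\sqrt\e X$ and $\psi(X)=\sqrt\e\,\phi(x)$. Let
\[
R=(2/\pi)^{1/4},\qquad a(x)=R^2-|x|^2,\qquad \rho=\max(a,0),\qquad a_-=\max(-a,0).
\]
The function $\rho$ is the Thomas--Fermi density, and $\int\rho=1$. Up to the factor $\e/2$ and an additive constant, \eqref{GP} becomes
\begin{gather*}
E(\phi)=G(\phi)-\Omega\,\ell(\phi),\qquad G(\phi)=\int\frac12|\nabla\phi|^2+\frac{W(x,\phi)}{\e^2},\qquad \ell(\phi)=\int x^\perp\cdot j(\phi),\\
W(x,z)=\tfrac14(|z|^2-\rho)^2+\tfrac12a_-|z|^2,\qquad j(\phi)=\im(\overline\phi\nabla\phi),\qquad x^\perp=(-x_2,x_1).
\end{gather*}
Thus $\ell$ is the angular momentum. We write $(u,v)=\re\int u\overline v$, $\|\cdot\|_p$ for the $L^p$ norm, $B_r$ for the centered disc of radius $r$, and $\nabla^\perp=(-\partial_2,\partial_1)$. The energy is a polynomial of degree four on the real Hilbert space
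\[
\Sigma=\{v\in H^1(\R^2;\mathbb C):|x|v\in L^2\},\qquad (u,v)_\e=(\nabla u,\nabla v)+\e^{-2}\big((1+|x|^2)u,v\big).
\]
The norms of linear and bilinear forms with respect to $\|\cdot\|_\e$ are denoted by $\|\cdot\|_*$. We set
\[
\M=\{\phi\in\Sigma:\|\phi\|_2=1\},\qquad T_\phi\M=\{v\in\Sigma:(v,\phi)=0\},\qquad E_{\min}=\min_\M E .
\]

Let $L=|\log\e|$. All objects depend on $\e$, and all statements are made for sufficiently small $\e$. We write
\[
A\lp B\qquad\text{if}\qquad A\le L^CB .
\]
Here and below, $c,C>0$ and the threshold for $\e$ depend only on the constants in the hypotheses. In particular they do not depend on the iteration index. A state $\phi\in\M$ is called \emph{moderate} if $E(\phi)\lp1$. We always assume:
\begin{itemize}
\item[\bf(A1)] $0\le\Omega\lp1$.
\item[\bf(A2)] The initial state $\phi^0$ is moderate.
\end{itemize}
The first vortex appears at $\Omega\approx2L/R^2$, and each vortex costs an energy of order $L$. So the assumptions allow a number of vortices that grows like any power of $L$.

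\subsection{Properties of the problem}

For $\phi\in\M$ we define the multiplier, the residual and the Hessian by
\[
\lambda=\langle E'(\phi),\phi\rangle,\qquad r=E'(\phi)-\lambda(\phi,\cdot),\qquad H[u,v]=\langle E''(\phi)u,v\rangle-\lambda(u,v).
\]
The Sobolev gradient $g=g(\phi)\in T_\phi\M$ is given by $(g,v)_\e=\langle r,v\rangle$ for all $v\in T_\phi\M$.

\begin{prop}\label{basic}
Every $\phi\in\M$ satisfies $0\le G(\phi)\le4(E(\phi)+\Omega^2R^2)$. If $\phi$ is moderate, the following hold.
\begin{itemize}
\item[(i)] $\|\nabla\phi\|_2\lp1$, $\||\phi|^2-\rho\|_2\lp\e$, $\int a_-|\phi|^2\lp\e^2$ and $\|\phi\|_\e+|\lambda|\lp\e^{-1}$.
\item[(ii)] $\|g\|_\e\le\|r\|_*\lp\|g\|_\e\lp1$ and $\|H\|_*\lp1$.
\item[(iii)] For all $\psi,v\in\Sigma$ we have $\|v\|_4^4\le C\e^2\|v\|_\e^4$ and
\[
\langle E''(\psi)v,v\rangle-\lambda\|v\|_2^2\ge\tfrac12\|v\|_\e^2-3\e^{-2}\|v\|_2^2 .
\]
\item[(iv)] For $0\ne d\in T_\phi\M$,
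\begin{equation}\label{quartic}
(1+t^2\|d\|_2^2)^2\big(E(\Ret_\phi(td))-E(\phi)\big)=Q(t):=c_1t+c_2t^2+c_3t^3+c_4t^4,
\end{equation}
where $|c_j|\lp\|d\|_\e^j$ and
\[
c_1=\langle r,d\rangle,\qquad c_2=\tfrac12H[d,d],\qquad c_4=\|d\|_2^4\big(E(d/\|d\|_2)-E(\phi)\big).
\]
\end{itemize}
\end{prop}
\begin{proof}See Appendix~\ref{AppA}.\end{proof}

For a Lipschitz function $\zeta$ with compact support in $B_R$, the vorticity of $\phi$ tested with $\zeta$ is
\[
\V_\zeta(\phi)=\langle\curl j(u),\zeta\rangle=-\int\nabla^\perp\zeta\cdot j(u),\qquad u=\phi/\sqrt\rho .
\]
A vortex of degree one at $b$ contributes approximately $2\pi\zeta(b)$. The following two published results are used only for Theorem~\ref{T3}.

\begin{prop}[Jerrard and Soner \cite{JS}]\label{PJS}
Let $B$ be a disc centered at $b$, and let $u_\e\in H^1(B;\mathbb C)$. Suppose that
\[
I_\e=\frac1L\int_B\frac12|\nabla u_\e|^2+\frac{(1-|u_\e|^2)^2}{4\e^2}
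\]
is bounded and that $\curl j(u_\e)\to2\pi\delta_b$ in distributions. Then $\liminf I_\e\ge\pi$.
\end{prop}

\begin{prop}[Ignat and Millot {\cite[Theorem 1.1]{IM}}]\label{PIM}
Fix $\delta\in(0,\frac12)$ and suppose that
\begin{equation}\label{window}
\frac2{R^2}\big(L+\delta\log L\big)\le\Omega\le\frac2{R^2}\big(L+(1-\delta)\log L\big).
\end{equation}
Then, for fixed $R'<R$ and small $\e$, every ground state has exactly one vortex in $B_{R'}$, and
\[
E_{\min}=\min_\M G+\pi R^2L-\Omega+O(1).
\]
\end{prop}

\section{Line-search methods and the transport retraction}\label{Sec3}

\subsection{Three classes of line-search methods}

A single step \eqref{update} can reach every point of an open hemisphere. A lower bound therefore needs some condition on the steps. For a sequence \eqref{update}, put
\[
\Delta_n=E(\phi^n)-E(\phi^{n+1}),\qquad h_n(t)=E(\Ret_{\phi^n}(ts_n))-E(\phi^n).
\]

\begin{definition}\label{classes}
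The sequence belongs to the class
\begin{itemize}
\item $\C_1$ if $E(\phi^n)\le E(\phi^0)$ and $\max_{[0,1]}h_n\lp1$ for all $n$;
\item $\C_{4/3}$ if it belongs to $\C_1$, if $|(s_n,i\phi^n)|^2\lp\e^{-2/3}\Delta_n$, and if every step satisfies one of
\[
\text{(a)}\quad\max_{[0,1]}|h_n|\lp\Delta_n,\qquad\qquad\text{(b)}\quad|h_n'(0)|\lp\Delta_n\ \text{ and }\ h_n\le0\text{ on }[0,\tfrac32];
\]
\item $\C_2$ if it belongs to $\C_1$ and $\|s_n\|_{H^1}^2\lp\Delta_n$.
\end{itemize}
\end{definition}

In the last two classes $\Delta_n\ge0$, and $\sum_n\Delta_n\lp1$ by Proposition~\ref{basic}.

\begin{remark}
Condition (a) holds for any descent direction if the line search stops at or before the first local minimizer. The condition on $(s_n,i\phi^n)$ only limits the rotation of the global phase. It is trivially satisfied by descent steps orthogonal to $i\phi^n$, such as Newton steps on the quotient space considered in \cite[Remark 4.1]{FT}.

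Now let $s_n=\tau_nd_n$ be a P-RG step with preconditioner $\PP$. By \cite[Theorem 4.1]{FT}, every step size $\tau<\tau_{\max}$ lowers the energy by at least $(\tau-\tau^2/\tau_{\max})\|d_n\|_\PP^2$. For $\tau_n\le\tau_{\max}/2$ this gives (b) and $\Delta_n\ge\|s_n\|_\PP^2/(2\tau_n)$. Such a sequence always belongs to $\C_1$. It belongs to $\C_{4/3}$ if $\PP/\tau_n\gp\e^{2/3}I$, which in the units of \eqref{GP} reads $\PP/\tau_n\gp\eta^{-5/6}I$. It belongs to $\C_2$ if $\PP/\tau_n\gp I-\Delta$, as is the case for the three Sobolev preconditioners of \cite[Section 5]{FT} with $\tau_n\lp1$. Iterates on a truncated domain are covered after extension by zero.
\end{remark}

\subsection{The transport retraction}

Let $Y=H_0^8(B_{2R};\R^2)$. To $k=(f,S)\in Y$ we associate the vector field
\[
\xi=2f\nabla^\perp a+a\nabla^\perp f,\qquad\text{so that}\qquad a\xi=\nabla^\perp(a^2f)\quad\text{and}\quad\dv(a\xi)=0 .
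\]
Let $X_t$ be the flow of $\xi$, $J_t=\det\nabla X_t$ and $\Theta_t=\int_0^tS\circ X_s\,ds$. We define
\begin{equation}\label{transport}
T_t^k\phi=e^{i\Theta_t}J_t^{1/2}\,\phi\circ X_t .
\end{equation}
This is the unitary group on $L^2$ that solves the linear transport equation
\[
\partial_t\phi=\xi\cdot\nabla\phi+(\tfrac12\dv\xi+iS)\phi .
\]
In particular it preserves $\M$. Its main property is that the energy varies along it on a time scale that contains no power of $\e$.

\begin{prop}\label{Ptr}
Let $\phi$ be moderate, $\|k\|_Y\le1$, $|t|\le1$ and $E_t=E\circ T^k_t$. Then:
\begin{itemize}
\item[(i)] $J_t\,a\circ X_t=a$, $\|T_t^k\phi-\phi\|_2\lp|t|$, and $\|T_t^kv\|_\e\le C\|v\|_\e$ for $v\in\Sigma$.
\item[(ii)] $|\partial_tE_t(\phi)|+|\partial_t^2E_t(\phi)|\le C\big(1+G(\phi)+\Omega+\Omega\|j(\phi)\|_1\big)\lp1$.
\item[(iii)] $\|(E_t-E)'(\phi)\|_*+\|(E_t-E)''(\phi)\|_*\lp|t|$.
\end{itemize}
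Moreover, $\partial_tE(T_t^k\phi)|_{t=0}$ is a bounded linear functional of $k$.
\end{prop}
\begin{proof}See Appendix~\ref{AppB}.\end{proof}

We measure stationarity by
\[
\Res(\phi)=\|g(\phi)\|_\e+F(\phi),\qquad F(\phi)=\sup_{\|k\|_Y\le1}\partial_tE(T_t^k\phi)\big|_{t=0}.
\]
The term $F$ measures the forces acting on the vortices and on the phase. The quantity $\Res$ vanishes exactly at the stationary states. If $r\in L^2$, then $\phi\in H^2_{\rm loc}$ and the derivative above equals $(r,\xi\cdot\nabla\phi+(\frac12\dv\xi+iS)\phi)$. Hence $\Res(\phi)\lp\|r\|_2$ for moderate $\phi$. Lower bounds for $\Res$ therefore also apply to the usual $L^2$ residual.

\subsection{Algorithms}

\textbf{S-RG (Sobolev gradient).} Take $s_n=-L^{-C_0}g(\phi^n)$ in \eqref{update}. Here $C_0$ is sufficiently large in terms of the constants in (A1) and (A2).

\medskip\noindent
\textbf{H-RG (shifted Hessian).} Fix $\sigma\in[\e,1]$. At $\phi=\phi^n$ choose a direction $d$ and a range $t_*$ as follows, with $c_4$ as in \eqref{quartic}.
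\begin{itemize}
\item[(N)] Suppose that $H[v,v]\ge-\frac12\sigma\e^{-2}\|v\|_2^2$ on $T_\phi\M$. Let $\PP=H+\sigma\e^{-2}(\cdot,\cdot)$, and let $d\in T_\phi\M$ solve $\PP[d,v]=-\langle r,v\rangle$ for all $v\in T_\phi\M$. Stop if $\kappa:=\|d\|_\PP\le\sigma$. Otherwise put
\[
t_*=\min\Big\{\frac18,\ \frac1{\|d\|_2},\ \Big(\frac{\kappa^2}{16|c_4|}\Big)^{1/3}\Big\}.
\]
\item[(C)] Otherwise choose $d\in T_\phi\M$ with $\|d\|_2=1$ and $\nu:=-H[d,d]>\frac12\sigma\e^{-2}$. Put $t_*=\min\{1,(\nu/(4|c_4|))^{1/2}\}$.
\end{itemize}
Then $s_n=td$, where $t$ minimizes $E(\Ret_\phi(td))$ on $[-t_*,t_*]$. The form $\PP$ is the quasi-optimal preconditioner of \cite{FT}, restricted to the tangent space, with $\sigma_0=\sigma/(2\e)$.

\medskip\noindent
\textbf{T-RG (transport).} Fix $\tau_0\in(0,1]$. If $F(\phi^n)\le\|g(\phi^n)\|_\e$, take one step of S-RG. Otherwise let $k\in Y$ be the unit vector with $\partial_tE(T_t^k\phi^n)|_{t=0}=-F(\phi^n)$. Put $\phi^{n+1}=T^k_{t_n}\phi^n$, where $t_n$ minimizes $E(T_t^k\phi^n)$ over
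\[
0\le t\le\tau_0\min\{1,F(\phi^n)/L\}.
\]
Finding $k$ requires one linear elliptic solve, with an operator that depends neither on $\e$ nor on $\phi^n$.

\section{Complexity analysis}\label{Sec4}

\subsection{Main results}

The first theorem is the speed limit. It holds for every moderate initial state.

\begin{thm}\label{T1}
Let $p\in\{1,\frac43,2\}$, and let $\{\phi^n\}$ belong to $\C_p$. For every $m\ge1$ there is a constant $C$ such that
\[
|\ell(\phi^N)-\ell(\phi^0)|\le L^{-m}\qquad\text{and}\qquad|\V_\zeta(\phi^N)-\V_\zeta(\phi^0)|\le L^{-m}
\]
for all $N\le L^{-C}\e^{-p}$ and all $1$-Lipschitz functions $\zeta$ supported in $\{\rho\ge L^{-m}\}$.
\end{thm}

Thus a method in $\C_p$ cannot find a ground state in fewer steps unless the initial guess already has the correct vorticity and angular momentum. The second theorem gives the upper bounds, again for every moderate initial state.

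\begin{thm}\label{T2}
The three algorithms do not increase the energy, and they have the following properties.
\begin{itemize}
\item[(i)] S-RG belongs to $\C_2$, and $\min_{n<N}\Res(\phi^n)\lp\e^{-1}N^{-1/2}$.
\item[(ii)] H-RG belongs to $\C_{4/3}$. It stops after $\lp\sigma^{-2}$ steps, at a state with $\Res\lp\e^{-1}\sigma^{3/2}$.
\item[(iii)] T-RG satisfies $\sum_{n\ge0}\Res(\phi^n)^2\lp1$.
\item[(iv)] For every $m$, some sequence in $\C_1$ reaches $\Res\le L^{-m}$ in $\lp\e^{-1}$ steps.
\end{itemize}
\end{thm}

The third theorem compares the methods on the simplest problem with a vortex. Identify $\R^2$ with $\mathbb C$, and consider the Thomas--Fermi profile with a vortex at $b\in B_R$:
\begin{equation}\label{init}
\phi_b(x)=c_\e\min\{\sqrt\rho,\ \e^{-1/3}\rho\}\,\frac{x-b}{\max\{\e,|x-b|\}} .
\end{equation}
The normalizing constant satisfies $c_\e=1+O(\e^{4/3})$.

\begin{thm}\label{T3}
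Assume \eqref{window}. Fix $b$ with $0<|b|<R/\sqrt2$, and let $\phi^0=\phi_b$. Then
\[
E(\phi^0)-E_{\min}=\big(\pi|b|^2(1-|b|^2/R^2)+o(1)\big)L,
\]
and the following hold.
\begin{itemize}
\item[(i)] If $\{\phi^n\}$ belongs to $\C_p$, there are $c,C>0$ such that, uniformly for $n\le L^{-C}\e^{-p}$,
\[
E(\phi^n)-E_{\min}=(1-o(1))\big(E(\phi^0)-E_{\min}\big)\qquad\text{and}\qquad\Res(\phi^n)\ge cL .
\]
\item[(ii)] If $\tau_0$ is sufficiently small in terms of $b$, there are $q<1$ and $C$, independent of $\e$, such that T-RG satisfies
\[
E(\phi^n)-E_{\min}\le q^n\big(E(\phi^0)-E_{\min}\big)+C\qquad\text{for all }n\ge0 .
\]
\end{itemize}
\end{thm}

Taking $\sigma=L^{-C}\e^{2/3}$ in Theorem~\ref{T2}, and recalling $\e=(2\eta)^{-1/2}$, we obtain the table of the introduction.

\begin{corollary}
Fix $m\ge0$. Up to powers of $\log\eta$, the worst-case number of iterations needed to reach $\Res\le L^{-m}$ under (A1) and (A2) is $\eta$ in $\C_2$, $\eta^{2/3}$ in $\C_{4/3}$ and $\eta^{1/2}$ in $\C_1$. For T-RG it is at most a power of $\log\eta$.
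\end{corollary}

\begin{remark}
The choice of $\sigma_0$ is left open in \cite{FT}. The value $\sigma\approx\e^{2/3}$ corresponds to $\sigma_0\approx\eta^{1/6}$. A polynomially larger shift loses the optimal count. Indeed, the proof below gives $\|s_n\|_2^2\le C\e^2\Delta_n/\sigma$, so that $\|\phi^N-\phi^0\|_2\lp\e(N/\sigma)^{1/2}$.
\end{remark}

\begin{remark}
By Theorem~\ref{T3}(ii), T-RG reaches $E\le E_{\min}+C$ in $O(\log\log\eta)$ steps. This accuracy determines the angular momentum. Use such a state $\phi$ as a trial state at the frequencies $\Omega'=\Omega\pm\delta R^{-2}\log L$. Proposition~\ref{PIM} gives $(\Omega'-\Omega)(\ell(\phi)-1)\le C$. Hence $\ell(\phi)=1+o(1)$, as for the ground state.
\end{remark}

\subsection{Technical lemmas}

A step \eqref{update} follows a great circle
\begin{equation}\label{circle}
\phi_\vartheta=\phi\cos\vartheta+e\sin\vartheta,\qquad e\in T_\phi\M,\quad\|e\|_2=1,
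\end{equation}
with $e=s_n/\|s_n\|_2$ and $0\le\vartheta\le\arctan\|s_n\|_2$. The first lemma rests on the fact that only the values of $e$ inside the vortex cores can change the vorticity.

\begin{lemma}\label{Larc}
Fix $m$, and let $\zeta$ be $1$-Lipschitz and supported in $U=\{\rho\ge L^{-m}\}$. There is a functional $\widetilde\V_\zeta$ with $|\widetilde\V_\zeta-\V_\zeta|\lp\e$ on moderate states and with the following property. If $\theta\le\pi/2$ and $\phi_\vartheta$ is moderate for $0\le\vartheta\le\theta$, then
\begin{equation}\label{arc}
|\widetilde\V_\zeta(\phi_\theta)-\widetilde\V_\zeta(\phi)|\lp\e\min\big\{1,\ \theta(1+G(e))^{1/4},\ \theta\|e\|_{H^1}\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Choose a smooth function $\chi$ on $[0,\infty)$ with $\chi(s)=1/s$ for $s\ge\frac12$. Put
\[
\widetilde\V_\zeta(\phi)=-\int\nabla^\perp\zeta\cdot\chi(|u|^2)j(u),\qquad u=\phi/\sqrt\rho .
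\]
For moderate $\phi$ we have $\|\nabla u\|_{L^2(U)}\lp1$ and $\||u|^2-1\|_{L^2(U)}\lp\e$. Since $\sqrt s\,|\chi(s)-1|\le C|s-1|$, the first assertion follows.

The exterior derivative of the one-form $\chi(|z|^2)\im(\overline z\,dz)$ is $\mu(z)\,dz_1\wedge dz_2$, where $\mu(z)=2(s\chi)'(|z|^2)$. The function $\mu$ is bounded and vanishes for $|z|^2\ge\frac12$. For smooth $u=u(\vartheta,x)$ we therefore have
\[
\partial_\vartheta\big(\chi(|u|^2)j(u)\big)=\nabla\big(\chi(|u|^2)\im(\overline u\,\partial_\vartheta u)\big)+\mu(u)\im(\overline{\partial_\vartheta u}\,\nabla u).
\]
The gradient term integrates to zero against $\nabla^\perp\zeta$. Approximating $\phi$ and $e$ in $H^1$ by smooth functions, we obtain for $u=\phi_\vartheta/\sqrt\rho$
\[
\widetilde\V_\zeta(\phi_\theta)-\widetilde\V_\zeta(\phi)=-\int_0^\theta\!\!\int\mu(u)\,\nabla^\perp\zeta\cdot\im(\overline{\partial_\vartheta u}\,\nabla u)\,dx\,d\vartheta .
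\]
For each $\vartheta$ the integrand is supported in $U\cap\{|u|^2\le\frac12\}$. This set has measure at most $L^{C_1}\e^2$ for some $C_1$. Define the seminorm
\[
[v]=\sup\big\{\e^{-1}\|v\|_{L^2(Z)}:\ |Z|\le L^{C_1}\e^2\big\}.
\]
Since $|\partial_\vartheta\phi_\vartheta|\le|\phi|+|e|$, the left side of \eqref{arc} is $\lp\e\theta([\phi]+[e])$.

We have $\int_Z|v|^2\le R^2|Z|+|Z|^{1/2}\||v|^2-\rho\|_2$, so $[v]\lp(1+G(v))^{1/4}$. This gives $[\phi]+[\phi_\theta]\lp1$ and the second bound in \eqref{arc}. The first bound follows from $e\sin\theta=\phi_\theta-\phi\cos\theta$. Finally, H\"older's inequality and the Sobolev inequality $\|v\|_s\le Cs\|v\|_{H^1}$ with $s=L$ give $[v]\lp\|v\|_{H^1}$. This proves the third bound.
\end{proof}

The next lemma shows that a whole great circle can be moderate only if it essentially rotates the global phase.

\begin{lemma}\label{Lcircle}
If $\phi$, $\phi_{\pi/4}$ and $e$ in \eqref{circle} are moderate, then $|(e,i\phi)|\ge\frac12$.
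\end{lemma}

\begin{proof}
The functions $|\phi|^2-\rho$, $|e|^2-\rho$ and $\re(\overline\phi e)=|\phi_{\pi/4}|^2-\frac12(|\phi|^2+|e|^2)$ have $L^2$ norm $\lp\e$. Hence $w=\im(\overline\phi e)$ satisfies $\|w^2-\rho^2\|_1\lp\e$. Note that $(e,i\phi)=\int w$.

Let $B$ be the centered disc with $\int_B\rho=\frac9{10}$, and put $z=w/\rho$ on $B$. Then $\|z^2-1\|_{L^1(B)}\lp\e$, and $\|\nabla z\|_{L^{4/3}(B)}\lp1$ by H\"older's inequality. For $\Phi(z)=\int_0^z(1-s^2)_+\,ds$ we get
\[
\|\nabla\Phi(z)\|_{L^1(B)}\le\|(1-z^2)_+\|_{L^4(B)}\|\nabla z\|_{L^{4/3}(B)}\lp\e^{1/4}.
\]
Both $|\Phi(z)-\frac23\sgn z|$ and $|z-\sgn z|$ are at most $|z^2-1|$, where $\sgn0=1$. By Poincar\'e's inequality, $\sgn z$ is within $o(1)$ of a constant in $L^1(B)$, and this constant must be $\pm1+o(1)$. Thus $|\int_Bw|=\frac9{10}+o(1)$. Outside $B$ we have $\int|w|\le\frac12\int(|\phi|^2+|e|^2)=\frac1{10}+o(1)$.
\end{proof}

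The following lemma converts the stopping criteria of S-RG and H-RG into bounds on the force. Part (ii) uses that transport is an approximate symmetry, so the Hessian is small in the corresponding directions.

\begin{lemma}\label{Lforce}
Let $\phi$ be moderate.
\begin{itemize}
\item[(i)] $F(\phi)\lp\e^{-1}\|g\|_\e$.
\item[(ii)] If H-RG stops at $\phi$, then $\Res(\phi)\lp\e^{-1}\sigma^{3/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a unit vector $k\in Y$, and a number $\beta\in(0,1]$ with $\|r\|_*\lp\beta$. Put $t=\e\beta$ and $w_\pm=T^k_{\pm t}\phi-\phi$. Consider the quartic polynomial
\[
P(s)=E(\phi+sw_+)-\tfrac\lambda2\|\phi+sw_+\|_2^2 .
\]
Since $T_t^k$ is unitary and $w_+=-T_t^kw_-$, the chain rule gives
\begin{equation}\label{ends}
\begin{aligned}
P'(0)&=\langle r,w_+\rangle,&P'(1)&=-\langle r+(E_t-E)'(\phi),w_-\rangle,\\
P''(0)&=H[w_+,w_+],\qquad&P''(1)&=\big(H+(E_t-E)''(\phi)\big)[w_-,w_-].
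\end{aligned}
\end{equation}
By Proposition~\ref{Ptr}(i), the norms $\|w_+\|_\e$ and $\|w_-\|_\e$ are comparable, and $\|w_\pm\|_2\lp t$. Propositions~\ref{basic}(iii) and \ref{Ptr}(iii) yield
\[
\tfrac12\|w_+\|_\e^2-3\e^{-2}\|w_+\|_2^2\le P'(1)-P'(0)\lp\beta\|w_+\|_\e .
\]
Hence $\|w_\pm\|_\e\lp\beta$. Every quartic polynomial satisfies
\begin{align}
P(1)-P(0)&=\tfrac12\big(P'(0)+P'(1)\big)-\tfrac1{12}\big(P''(1)-P''(0)\big),\label{EM1}\\
P'(1)-P'(0)&=\tfrac12\big(P''(0)+P''(1)\big)-\tfrac1{12}P''''.\label{EM2}
\end{align}
Moreover $P(1)-P(0)=E_t(\phi)-E(\phi)$, so Proposition~\ref{Ptr}(ii) gives
\begin{equation}\label{slope}
\big|\partial_sE_s(\phi)|_{s=0}\big|\lp t^{-1}|P(1)-P(0)|+t .
\end{equation}

(i) By \eqref{ends} and \eqref{EM1}, $|P(1)-P(0)|\lp\beta^2$. So $F(\phi)\lp\beta/\e$. Take $\beta=\min\{1,\|g\|_\e\}$, or let $\beta\to0$ if $g=0$.

(ii) We have $|\langle r,v\rangle|\le\sigma\|v\|_\PP\lp\sigma\|v\|_\e$ on $T_\phi\M$. Hence $\|r\|_*\lp\sigma$, and we may take $\beta=\sqrt\sigma$. Then $t\beta=\e\sigma\le\sigma^2$. Since $\phi+w_\pm\in\M$, the functions $v_\pm=w_\pm+\frac12\|w_\pm\|_2^2\phi$ belong to $T_\phi\M$. They satisfy
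\[
\langle r,v_\pm\rangle=\langle r,w_\pm\rangle,\qquad\|v_\pm-w_\pm\|_\e\lp t^2/\e\le\sigma^2,\qquad\sigma\e^{-2}\|v_\pm\|_2^2\lp\sigma^2 .
\]
Put $\Lambda^2=\|v_+\|_\PP^2+\|v_-\|_\PP^2$. From \eqref{ends} we obtain
\[
|P'(0)|+|P'(1)|\lp\sigma\Lambda+\sigma^2,\qquad\big|P''(0)-\|v_+\|_\PP^2\big|+\big|P''(1)-\|v_-\|_\PP^2\big|\lp\sigma^2 .
\]
Also $P''''=6\e^{-2}\|w_+\|_4^4\lp\sigma^2$. Thus \eqref{EM2} gives $\Lambda^2\lp\sigma\Lambda+\sigma^2$, that is, $\Lambda\lp\sigma$. Now \eqref{EM1} gives $|P(1)-P(0)|\lp\sigma^2$, and \eqref{slope} gives $F(\phi)\lp\sigma^{3/2}/\e$. Finally, $\|g\|_\e\lp\sigma\le\sigma^{3/2}/\e$.
\end{proof}

The last two lemmas prepare the proof of Theorem~\ref{T3}. Let $c_0=\pi R^2/3$. Since $|\nabla\sqrt\rho|^2=|x|^2/\rho$, for fixed $c,c'>0$ we have
\begin{equation}\label{c0}
\frac12\int_{\{c\e^{2/3}<\rho<c'\}}|\nabla\sqrt\rho|^2=c_0L+O(1).
\end{equation}

\begin{lemma}\label{Llayer}
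For fixed $R'<R$ and every $\phi\in\Sigma$,
\[
\int_{B_R\setminus B_{R'}}\frac12|\nabla\phi|^2+\frac{W(x,\phi)}{\e^2}\ge c_0L-C .
\]
\end{lemma}

\begin{proof}
Put $\rho'=R^2-R'^2$. Choose a smooth cutoff $0\le\chi\le1$ that is supported in $\{\e^{2/3}<\rho<\rho'\}$, equals one on $\{2\e^{2/3}<\rho<\rho'/2\}$, and satisfies $|\nabla\chi|\le C/\rho$. The field $Z=\chi\nabla\sqrt\rho$ satisfies $|\dv Z|\le C\rho^{-3/2}$. On the annulus,
\[
\int\tfrac12|\nabla\phi|^2\ge\int Z\cdot\nabla|\phi|-\tfrac12|Z|^2=\int(\chi-\tfrac12\chi^2)|\nabla\sqrt\rho|^2-\int(|\phi|-\sqrt\rho)\dv Z .
\]
By \eqref{c0}, the first term on the right is at least $c_0L-C$. We have $\big||\phi|-\sqrt\rho\big|\le\rho^{-1/2}\big||\phi|^2-\rho\big|$. By Young's inequality, the last integral is therefore at most
\[
\e^{-2}\int W+C\e^2\int_{\{\rho>\e^{2/3}\}}\rho^{-4}\le\e^{-2}\int W+C .\qedhere
\]
\end{proof}

Let $\mathcal T_K$ be the set of finite products of operators $T^{k_j}_{t_j}$ with $\|k_j\|_Y\le1$ and $\sum|t_j|\le K$. Each $T\in\mathcal T_K$ has the form $T\phi=e^{i\Theta}J^{1/2}\phi\circ X$, with $J=\det\nabla X$ and $J\,a\circ X=a$. By Gronwall's inequality, $X$, $X^{-1}$ and $\Theta$ are bounded in $C^2(B_{2R})$ by a constant $C_K$.

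\begin{lemma}\label{Lvortex}
Assume \eqref{window}, fix $b\in B_R$, and let $\phi=T\phi_b$ with $T\in\mathcal T_K$. Put
\[
y=X^{-1}(b),\qquad A=\nabla X(y),\qquad D=\frac{\operatorname{tr}(A^{\top}A)}{2\det A}\ge1,\qquad\omega=\frac\Omega L .
\]
Then $\|j(\phi)\|_1\le C_K$, $\|g(\phi)\|_\e\le C_K\sqrt L$, and
\begin{gather}
G(\phi)=c_0L+\pi\rho(y)DL+O_K(1),\qquad\ell(\phi)=\tfrac\pi2\rho(y)^2+O_K(\e),\label{Gl}\\
E(\phi)-E_{\min}=L\,\gamma(y,A)+O_K(1),\label{red}
\end{gather}
where
\[
\gamma(y,A)=\pi\rho(y)(D-1)+\pi(\omega R^2-1)|y|^2-\tfrac\pi2\omega|y|^4 .
\]
\end{lemma}

\begin{proof}
Since $J\rho\circ X=\rho$, we have $\rho(y)\ge c_K>0$ and
\[
\phi=c_\e e^{i\Theta}\min\{\sqrt\rho,\ \e^{-1/3}J^{-1/2}\rho\}\,\frac{X-b}{\max\{\e,|X-b|\}} .
\]
The core $\{|X-b|<\e\}$ has area $O(\e^2)$ and energy density $O(\e^{-2})$. The layer $\{0<\rho<J\e^{2/3}\}$ has area $O(\e^{2/3})$ and energy density $O(\e^{-2/3})$. Both contribute $O_K(1)$ to $G$. Elsewhere $|\phi|=c_\e\sqrt\rho$. Hence $\||\phi|^2-\rho\|_2\le C_K\e$, and by \eqref{c0} the gradient of the modulus contributes $c_0L+O_K(1)$.

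The phase $\alpha=\Theta+\arg(X-b)$ satisfies
\[
\nabla\alpha=\nabla\arg\big(A(x-y)\big)+O_K(1),\qquad\curl\nabla\alpha=2\pi\delta_y .
\]
In particular $|j(\phi)|\le C_K/|x-y|$ on $B_R$. The substitution $z=A(x-y)$ shows that the phase contributes
\[
\frac{\rho(y)}{2\det A}\int_{\e<|z|<1}\frac{|A^\top z^\perp|^2}{|z|^4}\,dz+O_K(1)=\pi\rho(y)DL+O_K(1)
\]
to $G$. Since $\rho x^\perp=-\nabla^\perp(\rho^2/4)$, we also have
\[
\ell(\phi)=\int\rho x^\perp\cdot\nabla\alpha+O_K(\e)=\tfrac\pi2\rho(y)^2+O_K(\e).
\]
This proves \eqref{Gl}.

Lemma~\ref{Llayer} and Proposition~\ref{PIM} give $E_{\min}\ge c_0L+\pi R^2L-\Omega-C$. Formula \eqref{Gl} with $b=0$ and $T=I$ gives the matching upper bound, because $\pi R^4/2=1$. Subtracting, we obtain \eqref{red}. Finally, for $v\in T_\phi\M$,
\[
\langle r,v\rangle=(\nabla\phi,\nabla v)-2\Omega(\mathcal L_z\phi,v)+\e^{-2}\big((|\phi|^2-\rho)\phi,v\big)\le C_K\sqrt L\,\|v\|_\e ,
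\]
because $\phi$ is bounded and supported in $\overline{B_R}$.
\end{proof}

\subsection{Proof of main results}

\begin{proof}[Proof of Theorem~\ref{T1}]
We first treat $\V_\zeta$. For a step with $s_n\ne0$, put $e=s_n/\|s_n\|_2$, $\theta=\arctan\|s_n\|_2$ and
\[
\beta_n=\e^{-1}\big|\widetilde\V_\zeta(\phi^{n+1})-\widetilde\V_\zeta(\phi^n)\big| .
\]
The arc from $\phi^n$ to $\phi^{n+1}$ is moderate, so Lemma~\ref{Larc} applies. In $\C_1$ it gives $\beta_n\lp1$. In $\C_2$ it gives $\beta_n\lp\|s_n\|_{H^1}\lp\Delta_n^{1/2}$.

In $\C_{4/3}$ we claim that, on the whole great circle through $\phi^n$,
\begin{equation}\label{whole}
G(\phi_\vartheta)\lp1+\Delta_n\theta^{-4}\qquad\text{for all }\vartheta .
\end{equation}
By \eqref{quartic} with $d=s_n$,
\begin{equation}\label{trig}
E(\phi_\vartheta)-E(\phi^n)=\sum_{j=1}^4c_j\|s_n\|_2^{-j}\sin^j\vartheta\cos^{4-j}\vartheta .
\end{equation}
If $\|s_n\|_2>1$, this trigonometric polynomial is $\lp1$ in modulus on $[0,\pi/4]$, hence everywhere. So let $\|s_n\|_2\le1$. It suffices to show that $|c_j|\lp\Delta_n+\|s_n\|_2^4$ for all $j$.

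Under (a), we have $|Q|\lp\Delta_n$ on $[0,1]$, and the bound follows from the equivalence of norms on quartic polynomials. Under (b), we have $|c_1|\lp\Delta_n$. The quadratic polynomial $Q_2(t)=(Q(t)-c_1t)/t^2$ satisfies $|Q_2(1)|\lp\Delta_n$, and the one-sided bounds $Q_2(\frac12)\lp\Delta_n$ and $Q_2(\frac32)\lp\Delta_n$. Moreover,
\[
Q_2(\tfrac12)+Q_2(\tfrac32)=2Q_2(1)+\tfrac12c_4,\qquad -c_4\le\|s_n\|_2^4\big(E(\phi^n)-E_{\min}\big)\lp\|s_n\|_2^4 .
\]
So the three values of $Q_2$, and hence its coefficients, are $\lp\Delta_n+\|s_n\|_2^4$ in modulus. This proves \eqref{whole}.

Taking $\vartheta=\pi/2$ in \eqref{whole} and using \eqref{arc}, we find $\beta_n\lp\theta+\Delta_n^{1/4}$. If $\theta^4>\Delta_n$, the whole circle is moderate by \eqref{whole}. Lemma~\ref{Lcircle} then gives $\theta\le\|s_n\|_2\le2|(s_n,i\phi^n)|$. In either case,
\[
\beta_n\lp\Delta_n^{1/4}+\e^{-1/3}\Delta_n^{1/2}.
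\]

We now sum over $n<N$, using H\"older's inequality and $\sum\Delta_n\lp1$. For $N\ge1$ this gives
\[
|\V_\zeta(\phi^N)-\V_\zeta(\phi^0)|\lp\e+\e\sum_{n<N}\beta_n\lp
\begin{cases}
\e N,&p=1,\\
\e N^{3/4}+(\e N^{3/4})^{2/3},&p=\frac43,\\
\e N^{1/2},&p=2.
\end{cases}
\]
The assertion for $\V_\zeta$ follows, for every $m$.

For the angular momentum, let $t=L^{-m'}$ and $\zeta=\frac14(\rho^2-t^2)_+$. This function is $1$-Lipschitz, and
\[
\ell(\phi)-\V_\zeta(\phi)=\int_{\{a<t\}}x^\perp\cdot j(\phi).
\]
On $\{a\le-t\}$ we have $|x|^2\le(1+R^2/t)a_-$. Hence Proposition~\ref{basic}(i) gives, for moderate $\phi$,
\[
\int_{\{a<t\}}|x|^2|\phi|^2\le Ct^2+L^C(\e+\e^2/t).
\]
Therefore $|\ell(\phi)-\V_\zeta(\phi)|\le L^{C_2}t$, with $C_2$ independent of $m'$. It remains to take $m'=m+C_2+1$ and to apply the first part with $m'$ in place of $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
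We show that a step taken from a state with $E\le E(\phi^0)$ does not increase the energy. By induction, all iterates are then moderate with the same constants, and $\sum\Delta_n\lp1$.

(i) For $d=-g$ in \eqref{quartic} we have $c_1=-\|g\|_\e^2$, and $|c_j|\lp\|g\|_\e^2$ for $j\ge2$. If $C_0$ is large, it follows that
\[
E(\Ret_\phi(-tg))-E(\phi)\le-\tfrac t8\|g\|_\e^2\qquad\text{for }0\le t\le L^{-C_0}.
\]
Thus the sequence belongs to $\C_2$, and $\Delta_n\gp\|g(\phi^n)\|_\e^2$. Summing over $n$ and using Lemma~\ref{Lforce}(i) gives the claim.

(ii) Let $Q_{\rm o}$ and $Q_{\rm e}$ be the odd and even parts of $Q$. All maxima and minima below are taken over $[-t_*,t_*]$. On this interval the factor $(1+t^2\|d\|_2^2)^2$ lies in $[1,4]$, so $\Delta_n\ge-\frac14\min Q$.

\emph{Case (N).} On $T_\phi\M$ we have $\|v\|_\PP^2\ge\frac12\sigma\e^{-2}\|v\|_2^2$. Proposition~\ref{basic}(iii) then gives $\|v\|_\e^2\le C\|v\|_\PP^2/\sigma$. In particular $d$ is well defined, and
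\[
c_1=-\kappa^2,\qquad|c_2|\le\tfrac12\kappa^2,\qquad|c_4|\lp\kappa^4/\sigma^2,\qquad\|d\|_2^2\le2\e^2\kappa^2/\sigma .
\]
No bound on $c_3$ is needed, because the identity $8Q_{\rm o}(t_*/2)-Q_{\rm o}(t_*)=-3\kappa^2t_*$ gives $\max|Q_{\rm o}|\ge\kappa^2t_*/3$. The choice of $t_*$ gives $\max|Q_{\rm e}|\le\kappa^2t_*/8\le\frac38\max|Q_{\rm o}|$. Since both signs of $t$ are allowed,
\[
-\min Q\ge\tfrac58\max|Q_{\rm o}|\ge\tfrac5{11}\max|Q| .
\]
Hence $\Delta_n\ge\frac19\max|Q|$. If the algorithm does not stop, then $\kappa>\sigma$, and
\[
\Delta_n\ge\frac{\kappa^2t_*}{20}\gp\min\big\{\kappa^2,\ \kappa\sqrt\sigma/\e,\ \kappa^{4/3}\sigma^{2/3}\big\}\ge\sigma^2 .
\]

\emph{Case (C).} Proposition~\ref{basic}(iii) gives $\|d\|_\e\le C/\e$, so $|c_4|\lp\e^{-4}$. On $[-t_*,t_*]$ we have $Q_{\rm e}(t)\le-\nu t^2/4\le0$. Therefore $-\min Q=\max|Q|\ge\nu t_*^2/4$. Hence $\Delta_n\ge\frac14\max|Q|$, and
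\[
\Delta_n\ge\frac{\nu t_*^2}{16}\gp\min\{\nu,\ \nu^2\e^4\}\gp\sigma^2 .
\]

In both cases condition (a) holds, and $\|s_n\|_2^2\le t_*^2\|d\|_2^2\le C\e^2\Delta_n/\sigma\le C\Delta_n$. So the sequence belongs to $\C_{4/3}$. Since $\Delta_n\gp\sigma^2$, it stops after $\lp\sigma^{-2}$ steps. Lemma~\ref{Lforce}(ii) applies to the last iterate.

(iii) A Sobolev step is taken only if $F\le\|g\|_\e$, and then $\Delta_n\gp\Res(\phi^n)^2$ by (i). In a transport step, Proposition~\ref{Ptr}(ii) gives $F\lp1$ and
\begin{equation}\label{desc}
E(T_t^k\phi^n)\le E(\phi^n)-\tfrac12tF\qquad\text{for }0\le t\le L^{-C}F .
\end{equation}
For large $C$ this interval is contained in the search interval. Hence $\Delta_n\gp F^2\ge\frac14\Res(\phi^n)^2$. Summing over $n$ proves (iii).

(iv) Run T-RG with the transport time $t=L^{-C}F$ from \eqref{desc}. As in (iii), it reaches $\Res\le L^{-m}$ in $\lp1$ steps. Cut each transport step into $\lceil1/\e\rceil$ equal parts. By \eqref{desc}, all intermediate states have energy at most $E(\phi^0)$. Two consecutive states $\phi,\phi'$ agree outside $B_{2R}$ and satisfy $\|\phi'-\phi\|_2\lp\e$. Hence $\|\phi'-\phi\|_\e\lp1$ and $1-(\phi,\phi')\lp\e^2$. Thus $\phi'=\Ret_\phi(s)$, where $s=\phi'/(\phi,\phi')-\phi$ satisfies $\|s\|_\e\lp1$. By \eqref{quartic}, the resulting sequence belongs to $\C_1$.
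\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
We have $\omega\to2/R^2$, so the formula for the initial error follows from \eqref{red}. Fix $R'$ with $|b|<R'<R/\sqrt2$.

We shall use the following observation. At a point $y\in\overline{B_{R'}}$, the vector $\xi(y)$ and the symmetric traceless part of $\nabla\xi(y)$ can be prescribed arbitrarily by some $k=(f,0)$, with $\|k\|_Y$ at most a constant times the size of the data. Indeed, $\rho\xi=\nabla^\perp(\rho^2f)$, and the first and second derivatives of $\rho^2f$ at $y$ are free.

\medskip
(i) Let $\phi=\phi^n$ for an arbitrary choice of $n=n(\e)\le L^{-C}\e^{-p}$, with $C$ from Theorem~\ref{T1} for $m=1$. Put $u=\phi/\sqrt\rho$. Then $\ell(\phi)=\ell(\phi^0)+o(1)$, and $\curl j(u)\to2\pi\delta_b$ in distributions on $B_R$. Since $E(\phi)\le E(\phi^0)$, formula \eqref{Gl} gives
\[
G(\phi)\le G(\phi^0)+o(L)=\big(c_0+\pi\rho(b)+o(1)\big)L .
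\]
By Lemma~\ref{Llayer}, the part of $G(\phi)$ in $B_{R'}$ is at most $(\pi\rho(b)+o(1))L$.

Apply Proposition~\ref{PJS} on a small disc $B$ around $b$, with $\e$ replaced by a large fixed multiple of $\e$. Letting the multiple tend to infinity, we obtain $\liminf L^{-1}\int_B\frac12|\nabla u|^2\ge\pi$. The difference $\nabla\phi-\sqrt\rho\,\nabla u$ is bounded in $L^2(B)$, and $B$ can be arbitrarily small. Comparing with the upper bound, we conclude that
\begin{equation}\label{conc}
\frac{|\nabla\phi|^2}{2L}\rightharpoonup\pi\rho(b)\,\delta_b\quad\text{as measures on }B_{R'},\qquad\frac1{\e^2L}\int_{B_{R'}}W\to0 .
\end{equation}
Together with Lemma~\ref{Llayer}, this gives $G(\phi)\ge G(\phi^0)-o(L)$. Hence $E(\phi)\ge E(\phi^0)-o(L)$, which is the first assertion.

For the second one, choose $k=(f,0)$ with $f\in C_c^\infty(B_{R'})$ such that $\xi(b)=b$ and the symmetric traceless part of $\nabla\xi(b)$ vanishes. By formula \eqref{Et} of Appendix~\ref{AppB},
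\[
\partial_tG(T_t^k\phi)\big|_{t=0}=\int\sum_{i,j}\partial_i\xi_j\re(\partial_i\overline\phi\,\partial_j\phi)+\frac1{\e^2}\int W\dv\xi+O(\|\nabla\phi\|_2).
\]
By \eqref{conc} and $\dv(\rho\xi)=0$, this equals
\[
\big(\pi\rho(b)\dv\xi(b)+o(1)\big)L=\big(2\pi|b|^2+o(1)\big)L .
\]
Let $\zeta_0=\rho^2/4$. Since $T_t^k\phi=\sqrt\rho\,u\circ X_t$ on $B_R$, a change of variables gives $\ell(T_t^k\phi)-\ell(\phi)=\V_{\zeta_0\circ X_{-t}-\zeta_0}(\phi)$. Therefore
\[
\partial_t\ell(T_t^k\phi)\big|_{t=0}=-\V_{\xi\cdot\nabla\zeta_0}(\phi)\to2\pi\rho(b)|b|^2 .
\]
It follows that
\[
L^{-1}\partial_tE(T_t^k\phi)\big|_{t=0}\to-2\pi|b|^2\big(1-2|b|^2/R^2\big)\ne0 .
\]
Hence $F(\phi)\ge cL$.

\medskip
(ii) \emph{Step 1: the reduced energy.} For small $\e$, the function $\gamma(y,I)$ is increasing in $|y|^2$ on $\overline{B_{R'}}$, with derivative bounded below by a positive constant. Consider pairs $(y,A)$ with
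\begin{equation}\label{region}
|y|\le R',\qquad\gamma(y,A)\le\gamma(b,I).
\end{equation}
For such pairs $|y|\le|b|$, the number $D$ is bounded, and $\gamma$ is comparable to $|y|^2+(D-1)$.

Applying $T_t^k$ to $T\phi_b$ replaces $(y,A)$ by $y_t=X_{-t}(y)$ and $A_t=A\nabla X_t(y_t)$. Put $\gamma_k(t)=\gamma(y_t,A_t)$. This function depends on $A$ only through the bounded matrix $M=A^\top A/\det A$. If $\tau_0$ is small, then $|y_t|\le R'$ and $|\gamma_k''(t)|\le C$ for $\|k\|_Y\le1$ and $|t|\le\tau_0$. Moreover,
\[
\gamma_k'(0)=-\nabla_y\gamma\cdot\xi(y)+\pi\rho(y)\,(M-DI):\nabla\xi(y).
\]
The matrix $M-DI$ is symmetric and traceless, with squared norm $2(D^2-1)$. Also $c|y|-C(D-1)\le|\nabla_y\gamma|\le C|y|$. The observation above therefore yields
\begin{equation}\label{PL}
c\sqrt\gamma\le\sup_{\|k\|_Y\le1}\gamma_k'(0)\le C\sqrt\gamma .
\end{equation}
The constants in this step depend only on $b$.

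\emph{Step 2: one iteration.} Suppose that $\phi^n\in\mathcal T_{K-1}\phi_b$ and that its pair $(y,A)$ satisfies \eqref{region}. Write $\gamma^n=\gamma(y,A)$. For $\|k\|_Y\le1$ consider, on $[0,\tau_0]$, the function
\[
t\mapsto L^{-1}\big(E(T_t^k\phi^n)-E_{\min}\big)-\gamma_k(t).
\]
By \eqref{red} it is $O_K(1/L)$. By Proposition~\ref{Ptr}(ii) and Lemma~\ref{Lvortex}, its second derivative is $O_K(1)$. Hence its derivative at $t=0$ is $O_K(L^{-1/2})$.

Assume that $\gamma^n\ge C_K'/L$, where $C_K'$ is sufficiently large in terms of $K$ and $\tau_0$. By \eqref{PL}, $F(\phi^n)/L$ is then comparable to $\sqrt{\gamma^n}$, with constants independent of $K$. In particular $F(\phi^n)>C_K\sqrt L\ge\|g(\phi^n)\|_\e$, so T-RG takes a transport step. Its direction satisfies $\gamma_k'(0)\le-c\sqrt{\gamma^n}$, and the endpoint $\bar t$ of its search interval is comparable to $\tau_0\sqrt{\gamma^n}$. For small $\tau_0$, Taylor's formula gives $\gamma_k(\bar t)\le(1-2c_*\tau_0)\gamma^n$, where $c_*>0$ depends only on $b$. Since $t_n$ minimizes the energy on $[0,\bar t]$, formula \eqref{red} gives
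\begin{equation}\label{contr}
\gamma^{n+1}\le\gamma_k(\bar t)+O_K(1/L)\le q\gamma^n,\qquad q:=1-c_*\tau_0,\qquad t_n\le C\tau_0\sqrt{\gamma^n}.
\end{equation}
The new pair again satisfies \eqref{region}.

\emph{Step 3: conclusion.} The constants $q$ and $C$ in \eqref{contr} do not depend on $K$. As long as \eqref{contr} applies, the sum of the times $t_n$ is therefore bounded by a constant $K_0$ independent of $K$ and $\e$. Choose $K=K_0+1$. By induction, Step 2 applies until the first index at which $\gamma^n<C_K'/L$. Up to that index we have $\gamma^n\le q^n\gamma^0$, and the assertion follows from \eqref{red}. At that index $E(\phi^n)\le E_{\min}+C$. This bound persists because the energy does not increase.
\end{proof}

\section{Conclusion}\label{Sec5}

For condensates with vortices, a preconditioner can lower the worst-case number of iterations from $\eta$ to $\eta^{2/3}$. With regular descent steps and the normalization retraction, no choice of search directions does better. The reason is that the energy is quartic along each search arc, while the vorticity responds only to the part of the step inside the cores. Transport moves the cores without this restriction, and it reduces the count to a power of $\log\eta$.

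The results have the following limits. They concern the two-dimensional harmonic trap under (A1), which does not include a fixed frequency $\widetilde\Omega$ as $\eta\to\infty$. They count iterations with exact linear solves, not arithmetic operations, and T-RG has not been tested numerically here. The general upper bounds concern approximate stationarity, not global minimality. The rate in Theorem~\ref{T3}(ii) is proved only down to an energy error $O(1)$, starting from an error of order $\log\eta$. It remains open whether transport, combined with a Hessian-based metric, reaches every prescribed accuracy at a rate independent of $\eta$.

\appendix
\section{Proof of Proposition~\ref{basic}}\label{AppA}

For $\phi\in\M$ we have $\int|x|^2|\phi|^2\le R^2+\int a_-|\phi|^2\le R^2+2\e^2G$. Hence
\[
|\Omega\ell|\le\tfrac14\|\nabla\phi\|_2^2+\Omega^2(R^2+2\e^2G)\le\tfrac34G+\Omega^2R^2 .
\]
This proves the first assertion. It implies all bounds in (i) except the one on $\lambda$, and it also gives $\|\phi\|_4\le C$. The derivatives of the energy are
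\begin{align*}
\langle E'(\phi),v\rangle&=(\nabla\phi,\nabla v)-2\Omega(\mathcal L_z\phi,v)+\e^{-2}\big((|\phi|^2-\rho+a_-)\phi,v\big),\\
\langle E''(\phi)v,v\rangle&=\|\nabla v\|_2^2-2\Omega(\mathcal L_zv,v)+\e^{-2}\int(|\phi|^2-a)|v|^2+2\big(\re(\overline\phi v)\big)^2 ,
\end{align*}
where $|(\mathcal L_zu,v)|\le\|\nabla u\|_2\||x|v\|_2$. Taking $v=\phi$ in the first formula gives $|\lambda|\lp\e^{-1}$.

Ladyzhenskaya's inequality gives $\|v\|_4^4\le C\|v\|_2^2\|\nabla v\|_2^2\le C\e^2\|v\|_\e^4$. The second inequality in (iii) follows from the formula for $E''(\psi)$. We drop the nonnegative terms that contain $\psi$, and we use $\e\Omega\le\frac12$ and $|\lambda|\le\e^{-2}$.

Next,
\begin{equation}\label{phiv}
\|\phi v\|_2^2\le R^2\|v\|_2^2+\||\phi|^2-\rho\|_2\|v\|_4^2\lp\e^2\|v\|_\e^2 .
\end{equation}
With (i) and the Cauchy--Schwarz inequality, this gives $\|r\|_*+\|H\|_*\lp1$. We have $\langle r,\phi\rangle=0$ and $\|v-(v,\phi)\phi\|_\e\lp\|v\|_\e$. Hence $\|r\|_*\lp\|g\|_\e$, and (ii) is proved.

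For (iv), let $\mathsf h$ be the bilinear form of the operator $-\Delta-2\Omega\mathcal L_z+\e^{-2}(|\phi|^2-a)-\lambda$. Then $\mathsf h[\phi,\cdot]=r$ and $\|\mathsf h\|_*\lp1$. For $\psi\in\M$,
\[
E(\psi)-E(\phi)=\frac12\mathsf h[\psi,\psi]+\frac1{4\e^2}\big\||\psi|^2-|\phi|^2\big\|_2^2 .
\]
Insert $\psi=\Ret_\phi(td)$, and put $u_1=2\re(\overline\phi d)$ and $u_2=|d|^2-\|d\|_2^2|\phi|^2$. This gives
\[
Q(t)=(1+t^2\|d\|_2^2)\Big(t\langle r,d\rangle+\frac{t^2}2\mathsf h[d,d]\Big)+\frac1{4\e^2}\|tu_1+t^2u_2\|_2^2 .
\]
By \eqref{phiv} and (iii), $\|u_j\|_2\lp\e\|d\|_\e^j$. The bounds on $c_j$ and the formulas for $c_1$ and $c_2$ follow. The formula for $c_4$ follows by letting $t\to\infty$ in \eqref{quartic}.\qed

\section{Proof of Proposition~\ref{Ptr}}\label{AppB}

Since $Y\subset C^6$, the field $\xi$ is bounded in $C^5$. The identity $J_t\,a\circ X_t=a$ is Liouville's theorem for $\dv(a\xi)=0$. The other claims in (i) follow from \eqref{transport} and from the form of the generator.

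The same identity holds for $\rho$ and $a_-$, and $|T_t^kv|^2=J_t|v\circ X_t|^2$. Therefore
\[
W\big(x,T_t^kv(x)\big)=J_t(x)^2\,W\big(X_t(x),v(X_t(x))\big).
\]
Changing variables, we obtain for every $v\in\Sigma$
\begin{equation}\label{Et}
\begin{aligned}
G(T_t^kv)&=\int\frac12|\mathsf A_t\nabla v+\mathsf a_tv|^2+\frac{J_t\circ X_{-t}}{\e^2}\,W(x,v),\\
\ell(T_t^kv)&=\int\mathsf b_t\cdot j(v)+\mathsf c_t|v|^2 ,
\end{aligned}
\end{equation}
where
\[
(\mathsf A_t,\mathsf a_t,\mathsf b_t,\mathsf c_t)=\Big(\nabla X_t^\top,\ \tfrac12\nabla\log J_t+i\nabla\Theta_t,\ (\nabla X_t)x^\perp,\ x^\perp\cdot\nabla\Theta_t\Big)\circ X_{-t}.
\]
The coefficients in \eqref{Et}, apart from the factor $\e^{-2}$, do not depend on $\e$. They do not depend on $t$ outside $B_{2R}$. Their first two derivatives in $t$ are uniformly bounded, and their first derivatives at $t=0$ are linear in $k$. This proves (ii) and the last assertion.

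Finally, $E_t-E$ is the sum of a quadratic form on $H^1$ of norm $O((1+\Omega)|t|)$ and of the term $\e^{-2}\int(J_t\circ X_{-t}-1)W(x,v)$. By Proposition~\ref{basic}(i) and \eqref{phiv},
\[
\e^{-2}\int|\partial_zW(x,\phi)||v|\lp\|v\|_\e,\qquad\e^{-2}\int|\partial_z^2W(x,\phi)||v|^2\lp\|v\|_\e^2,
\]
where $\partial_z$ denotes the real derivative in $z$. Since $|J_t-1|\le C|t|$, this proves (iii).\qed

\end{document}
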